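\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\renewcommand{\phi}{\varphi}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\IS}{\mathsf{I}\Sigma_1}
\newcommand{\JTO}{\mathsf{JTO}}
\newcommand{\JTOr}{\mathsf{JTO}^{\mathsf r}}
\newcommand{\JTOf}{\mathsf{JTO}^{\mathsf f}}
\newcommand{\N}{\mathbb N}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\pv}{{\ominus}}
\newcommand{\Un}{\mathbin{\mathcal U}}
\newcommand{\Si}{\mathbin{\mathcal S}}
\newcommand{\Ob}{\mathcal O}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\js}{{:}}

\begin{document}
\title{Arithmetical completeness of temporal justification logic,\\ and the complexity of temporal provability logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We interpret Ghari's temporal logic $\JTO$ of epistemic and normative justifications in arithmetic. Runs and moments are numbers, and a justification term denotes a primitive recursive selector of ordinary derivations. Epistemic terms select derivations in $\IS$. Normative terms select derivations in Peano arithmetic $\PA$ and must be provably free of conflicts. Constant specifications enter as hypotheses. We prove that $\JTO$ consists exactly of the principles that $\PA$ proves uniformly for all runs and moments. We also axiomatize the principles that are provable on each single run, and those that are true. All three logics are PSPACE-complete. When justification assertions are replaced by the provability operator of $\PA$, all three become undecidable. The principles provable on each run then form a $\Pi^0_2$-complete set, and the true principles form a $\Pi^0_4$-complete set.
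\end{abstract}

\section{Introduction}

In a justification logic, modal operators give way to assertions $[t]\phi$, in which the term $t$ names a reason for $\phi$. The subject began with Artemov's theorem that the Logic of Proofs is complete when reasons are proofs in arithmetic \cite{Art01}. This is the explicit companion of Solovay's theorems, which show that the provable and the true propositional laws of provability form decidable logics \cite{Sol76}.

Justification logic has since been combined with linear time \cite{Buc15,BGS17,Gha18} and given a deontic reading \cite{FGLS}. Ghari's logic $\JTO$ \cite{Gha21} does both, in order to analyze the Protagoras paradox. Its normative reasons obey an unusual list of laws. They have no sum, they are not factive, and even $\neg[t]\bot$ is rejected. On the other hand, no single reason supports both $\phi$ and $\neg\phi$, and factivity is itself obligatory: $[\ddagger t]([t]\phi\to\phi)$. The models in \cite{Gha21} treat reasons abstractly, so one may ask whether anything concrete obeys exactly these laws.

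This paper shows that proofs do, once they vary with time. Suppose that a term $t$ selects a $\PA$-derivation at each moment $n$. Then $\PA$ cannot in general prove that $t$ never derives $\bot$, because of G\"odel's second theorem. It can, however, select a derivation of each instance of factivity, and verify this selection for all $n$ at once.

We read a temporal formula as an arithmetical formula in a run $r$ and a moment $n$. This gives three notions of validity. The table states our results, both for justification assertions and for the provability operator in their place.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
under every interpretation & with explicit reasons & with provability\\\hline
$\PA\vdash\forall r\forall n\,\phi^*$ & $\JTO$ & undecidable\\
$\PA\vdash\forall n\,\phi^*(\bar k,n)$ for each $k$ & $\JTO$ + transfer & $\Pi^0_2$-complete\\
$\N\models\forall r\forall n\,\phi^*$ & $\JTO$ + normative factivity & $\Pi^0_4$-complete
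\end{tabular}
\end{center}
The transfer scheme is defined in Section~\ref{sec:ax}. The three logics in the middle column are PSPACE-complete. We do not determine the exact degree of the first logic in the right column.

Epistemic terms select derivations in $\IS$, whose uniform reflection is provable in $\PA$. Normative terms select derivations in $\PA$, and their freedom from conflicts is a requirement on interpretations. A compound term may denote any selector that provably meets the specification of its operation. Constant specifications are treated as hypotheses. Unlike in \cite{Art01}, the proof predicate is never varied.

Selectors come from Artemov's work on serial properties \cite{Art24}; see also \cite{Gad25}. A logic of a fixed standard proof predicate, without time, is studied in \cite{Yav00}. Temporal operators are quantifiers over numbers, and for unrestricted quantifiers the known results are negative. The first-order logics of proofs considered in \cite{AY01} are not recursively axiomatizable. Predicate provability logic is $\Pi^0_2$-complete \cite{Var86}, and its truth version is not arithmetical \cite{Art85}. The one-variable and strictly positive fragments are decidable \cite{AJ90,BJ23}, but they have neither successor nor order. Our lower bounds use only the temporal operators ``next'' and ``henceforth'', so Vardanyan's phenomenon already occurs in a propositional language. Related undecidability results concern propositional quantifiers \cite{AB93} and provability extensions of decidable theories \cite{AM94}. Borrowed techniques are credited where they are used.

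Sections~\ref{sec:lang} and~\ref{sec:ax} fix the language and the axioms. Section~\ref{sec:sem} gives the semantics and proves soundness, and Section~\ref{sec:comp} proves completeness. Section~\ref{sec:impl} treats the provability operator. Section~\ref{sec:prot} returns to Protagoras.

\section{Language}\label{sec:lang}

Fix a finite set of agents and countably many atoms $p$, constants $c$ and variables $x$. A \emph{sort} $a$ is an agent together with one of the labels \emph{epistemic} and \emph{normative}. Epistemic terms, normative terms and formulas are given, respectively, by
\begin{gather*}
t::=c\mid x\mid\ !t\mid t+t\mid t\cdot t,\qquad\qquad t::=c\mid x\mid \ddagger t\mid t\cdot t,\\
\phi::=p\mid\bot\mid\phi\to\phi\mid\nx\phi\mid\pv\phi\mid\phi\Un\phi\mid\phi\Si\phi\mid[t]_a\phi .
\end{gather*}
In the last clause $t$ has the kind indicated by $a$, and $[t]_a\phi$ is called an \emph{assertion}. The temporal operators are next, weak previous, until and since. We put $\neg\phi:=\phi\to\bot$ and define the other Boolean connectives as usual. Further,
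\[
\Diamond\phi:=\top\Un\phi,\quad \Box\phi:=\neg\Diamond\neg\phi,\quad \boxdot\phi:=\Box\phi\wedge\neg(\top\Si\neg\phi),\quad \m{init}:=\pv\bot .
\]
The formula $\m{time}{=}m$ is $\m{init}$ preceded by $m$ copies of $\neg\pv\neg$.

\section{Axioms}\label{sec:ax}

The rules of $\JTO$ are modus ponens and the passage from $\phi$ to $\boxdot\phi$. Its axioms are as follows, with the sort omitted.

\medskip\noindent\textbf{General axioms:}
\begin{enumerate}
\item all substitution instances of purely temporal formulas that hold at every moment of every valuation over $\N$ \hfill(LTL)
\item $[t](\phi\to\psi)\to([s]\phi\to[t\cdot s]\psi)$ \hfill(application)
\end{enumerate}
\textbf{Axioms for epistemic sorts:}
\begin{enumerate}\setcounter{enumi}{2}
\item $[t]\phi\vee[s]\phi\to[t+s]\phi$ \hfill(sum)
\item $[t]\phi\to\phi$ \hfill(factivity)
\item $[t]\phi\to[!t][t]\phi$ \hfill(positive introspection)
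\end{enumerate}
\textbf{Axioms for normative sorts:}
\begin{enumerate}\setcounter{enumi}{5}
\item $\neg([t]\phi\wedge[t]\neg\phi)$ \hfill(no conflicts)
\item $[\ddagger t]([t]\phi\to\phi)$ \hfill(obligated factivity)
\end{enumerate}
A standard complete calculus for linear time with past \cite{LP00} may replace (LTL).\footnote{A finite list of temporal axioms is used in \cite{Gha21}. We read the consequent of its axiom $\phi\Un\psi\to\Diamond\psi$ as $\neg\Box\neg\psi$, and likewise for since.}

A constant specification $\m{CS}$ is a set of assertions about constants, added as axioms. By induction on derivations, $\phi$ is derivable with $\m{CS}$ iff $\JTO\vdash\boxdot\bigwedge C\to\phi$ for some finite $C\subseteq\m{CS}$. We therefore work with the empty specification. Our results apply to the others through this implication.

\paragraph{\textbf{Two extensions}.}
The logic $\JTOf$ is $\JTO$ with (factivity) for normative sorts as well. The logic $\JTOr$ is $\JTO$ with all axioms
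\[
\m{init}\to\Diamond\bigl(F\wedge\alpha(\psi_1,\dots,\psi_l)\bigr),\tag{transfer}
\]
where the $\psi_j$ are arbitrary formulas and the following conditions hold:
\begin{itemize}
\item $F$ is a finite conjunction of formulas $[t]_a\psi\to\psi$;
\item $\alpha(q_1,\dots,q_l)$ is built by Boolean connectives and $\pv$ from the atoms $q_j$ and from assertions in which no $q_j$ occurs;
\item $\JTOf\vdash\m{init}\to\Diamond\alpha(q_1,\dots,q_l)$.
\end{itemize}
The last condition is decidable by Corollary~\ref{cor:pspace}. Taking $\m{time}{=}m$ for $\alpha$ gives
\begin{equation}\label{eq:std}
\JTOr\vdash\m{time}{=}m\to([t]_a\psi\to\psi).
\end{equation}
Taking $\m{init}\wedge\neg[x]_a\Diamond[y]_a\bot$ shows that, at the start, no reason predicts a reason for $\bot$.

\section{Arithmetical semantics}\label{sec:sem}

Our language of arithmetic has a symbol for each primitive recursive definition. Its primitive logical signs are $\bot,\to,\wedge,\forall,\exists$, and $\neg A$ is $A\to\bot$. Both $\PA$ and its subtheory $\IS$ are taken in this language. Expressions are identified with their codes. We assume that an expression exceeds its proper parts, that the numeral $\bar k$ is at least $k$, and that $0$ is not a derivation. The atomic formula $\m{Proof}_{Th}(y,z)$ says that $y$ is a derivation in $Th$ with last line $z$.

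Besides the derivability conditions, the diagonal lemma and the theorems of G\"odel and L\"ob, we use two standard facts \cite{Boo93,HP93}.
\begin{description}
\item[(A1)] For each quantifier-free $G(\vec x)$ there is a primitive recursive function which, provably in $\IS$, sends every tuple satisfying $G$ to an $\IS$-derivation of the corresponding numerical instance of $G$.
\item[(A2)] $\PA$ proves the uniform reflection scheme for $\IS$.
\end{description}

A \emph{point formula} is an arithmetical formula whose free variables are among $r$ and $n$. Its \emph{instance} at a point, $\m{inst}(A,r,n)$, results from substituting the numerals of $r$ and $n$ for these variables. A \emph{selector} is a term $f(z,r,n)$. Given a theory $Th$, we write
\[
f\js A\quad\text{for the point formula}\quad \m{Proof}_{Th}\bigl(f(\gn A,r,n),\m{inst}(\gn A,r,n)\bigr).
\]
Thus a selector receives a goal and a point, and it attempts to derive the instance of the goal at that point. For epistemic sorts $Th$ is $\IS$, and for normative sorts it is $\PA$.

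\begin{definition}\label{def:int}
An \emph{interpretation} $*$ gives a point formula $p^*$ for each atom, and a selector $t^a$ for each sort $a$ and each term $t$ of its kind. For all point formulas $A,B$, the theory $\PA$ must prove:
\begin{description}
\item[(I1)] $t^a\js(A\to B)\wedge s^a\js A\to(t\cdot s)^a\js B$;
\item[(I2)] $t^a\js A\vee s^a\js A\to(t+s)^a\js A$, for epistemic $a$;
\item[(I3)] $t^a\js A\to(!t)^a\js(t^a\js A)$, for epistemic $a$;
\item[(I4)] $(\ddagger t)^a\js(t^a\js A\to A)$, for normative $a$;
\item[(I5)] $\neg(t^a\js A\wedge t^a\js\neg A)$, for normative $a$.
\end{description}
The translation $\phi^*$ commutes with $\bot$ and $\to$. With $A[m]$ standing for $\exists n(n=m\wedge A)$, its other clauses are
\begin{align*}
([t]_a\phi)^*&:=t^a\js\phi^*,\\
(\nx\phi)^*&:=\exists m(m=n+1\wedge\phi^*[m]),\\
(\pv\phi)^*&:=\forall m(m+1=n\to\phi^*[m]),\\
(\phi\Un\psi)^*&:=\exists m\bigl(n\le m\wedge\psi^*[m]\wedge\forall j(n\le j<m\to\phi^*[j])\bigr),\\
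(\phi\Si\psi)^*&:=\exists m\bigl(m\le n\wedge\psi^*[m]\wedge\forall j(m<j\le n\to\phi^*[j])\bigr).
\end{align*}
\end{definition}

\begin{definition}\label{def:val}
A formula $\phi$ is
\begin{enumerate}
\item \emph{uniformly provable} if $\PA\vdash\forall r\forall n\,\phi^*$ for every $*$;
\item \emph{provable on each run} if $\PA\vdash\forall n\,\phi^*(\bar k,n)$ for every $*$ and every $k\in\N$;
\item \emph{always true} if $\N\models\forall r\forall n\,\phi^*$ for every $*$.
\end{enumerate}
\end{definition}

For normative $a$, a $\PA$-proof of $(\Box[t]_a\phi)^*(\bar k,0)$ amounts to a selector proof of the scheme $\phi^*(\bar k,n)$ in the sense of \cite[Section~5.1]{Art24}.

\paragraph{\textbf{Operations on selectors}.}
Inside $\IS$, let $C_f$ be the set of point formulas on which $f$ succeeds at $(r,n)$. We call them the \emph{conclusions} of $f$. A selector is \emph{bounded} if, for some term $b(r,n)$, $\IS$ proves that all its conclusions are at most $b$. It is \emph{tame} if the same holds except for conclusions of the form $h\js A\to A$.

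\begin{lemma}\label{lem:ops}
For selectors $f,g$ there are selectors $f+g$, $!f$, $\ddagger f$ and, if $f,g$ are tame, $f\cdot g$, such that $\IS$ proves
\begin{align*}
C_{f+g}&=C_f\cup C_g,& C_{\ddagger f}&=\{f\js A\to A\mid A\text{ a point formula}\},\\
C_{!f}&=\{f\js A\mid A\in C_f\},& C_{f\cdot g}&=\{B\mid (A\to B)\in C_f\text{ for some }A\in C_g\}.
\end{align*}
The selector $f\cdot g$ is bounded and $\ddagger f$ is tame. Both $+$ and $!$ preserve boundedness, and $+$ preserves tameness.
\end{lemma}
\begin{proof}
Each new selector returns $0$ on goals outside the displayed set. The selector $f+g$ tries $f$ and then $g$. An instance of $f\js A$ is a numerical instance of one fixed atomic formula in $z,r,n$, so (A1) provides $!f$.

For $\ddagger f$ we use a familiar case distinction \cite{Fef62,Art24}. If $A\in C_f$, weaken the derivation returned by $f$. Otherwise refute the antecedent by (A1).

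For $f\cdot g$, let $b$ be a common bound, and suppose that $(A\to B)\in C_f$ and $A\in C_g$. Either $A\to B$ is at most $b$, or $A$ is $h\js B$. In the second case $A$ is atomic, so $B<A\le b$. Hence $A,B\le b$ in both cases. The selector searches for $A\le b$ and applies modus ponens. The remaining claims follow from the displayed equations.\qed
\end{proof}

Suppose that a bounded selector $e_t^a$ is given for each sort and term. Let $\pi$ be the symbol for the first projection, and define by recursion
\begin{equation}\label{eq:gen}
t^a:=\pi\bigl(e^a_t+o^a_t,\ \gn{(a,t)}\bigr).
\end{equation}
Here $o^a_t$ is $0$ if $t$ is a constant or a variable. It is $u^a\cdot s^a$, $u^a+s^a$, $!(u^a)$ or $\ddagger(u^a)$ if $t$ is $u\cdot s$, $u+s$, $!u$ or $\ddagger u$, respectively. The second argument of $\pi$ is a \emph{tag}, which does not affect the value. By Lemma~\ref{lem:ops}, the epistemic selectors are bounded, the normative ones are tame, and (I1)--(I4) hold.

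In particular, arbitrary primitive recursive families of derivations can serve as basic reasons.

\begin{lemma}\label{lem:nat}
Let $e^a_t$ be any term in $r,n$ alone if $t$ is a constant or a variable, and let it be $0$ otherwise. Then \eqref{eq:gen}, with any choice of the formulas $p^*$, is an interpretation.
\end{lemma}
\begin{proof}
A term in $r,n$ alone is a bounded selector, since its conclusions arise from one sentence by replacing some numerals by $r$ or $n$. It remains to check (I5).

We show by induction that, if a normative term does not have the form $\ddagger u$, then all conclusions of its selector provably have the same instance. This is clear for constants and variables, and it passes from $t$ to $t\cdot s$. For $(\ddagger u)\cdot s$, each conclusion $B$ comes from an atomic conclusion $u^a\js B$ of $s^a$. Then $s$ does not have the form $\ddagger v$, so these atomic formulas have the same instance. That instance displays the numeral of $B$, so $B$ is unique.

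Now $A$ and $\neg A$ have different instances. Nor can both be conclusions of $(\ddagger u)^a$, since $A$ would be both an implication and atomic.\qed
\end{proof}

\paragraph{\textbf{The missing normative principles}.}
Let $a$ be normative, let $x$ select the number $n$, and let $y$ select a fixed derivation of $\neg\bot$. The universal closures of $(\neg[x]_a\bot)^*$ and of $(\neg([x]_a\bot\wedge[y]_a\neg\bot))^*$ are equivalent to $\m{Con}(\PA)$. So G\"odel's second theorem excludes consistency, factivity, and the absence of conflicts between different reasons. It also excludes a sum, since no selector that provably has all conclusions of $x^a$ and $y^a$ satisfies (I5). All four are absent from the normative part of $\JTO$.

\begin{theorem}[Soundness]\label{thm:sound}
The theorems of $\JTO$ are uniformly provable, those of $\JTOf$ are always true, and those of $\JTOr$ are provable on each run.
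\end{theorem}
\begin{proof}
The rules preserve all three properties. For (LTL), use a complete temporal calculus. Its axioms translate into elementary facts about successor and order or into consequences of induction, and its rules preserve provability. Epistemic factivity follows from (A2), and the other axioms of $\JTO$ follow from (I1)--(I5). Normative factivity is true because $\PA$ is sound.

For (transfer), fix $*$ and $k$. Give each assertion in $\alpha$ its truth value under $*$ on run $k$. Consider the tree of finite sequences of truth values for $\vec q$ along which $\alpha$ has not yet been true. This tree is recursive and finitely branching. If it were infinite, it would have an arithmetical path. Reinterpreting $\vec q$ by this path would leave the assertions in $\alpha$ unchanged and would falsify $\m{init}\to\Diamond\alpha(\vec q)$ at $(k,0)$. This contradicts the soundness of $\JTOf$.

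So there is an $m$ such that every choice of truth values for $\vec q$ makes $\alpha$ true by time $m$. The theory $\PA$ decides each assertion at each point $(\bar k,\bar j)$. Arguing by cases on the $\psi_i^*$ at times up to $m$, it therefore proves $\bigvee_{j\le m}\alpha(\vec\psi)^*(\bar k,\bar j)$. It also proves each $F^*(\bar k,\bar j)$: an assertion at this point is either false, and so refutable, or true, in which case its conclusion is derivable. The axiom follows.\qed
\end{proof}

\section{Completeness}\label{sec:comp}

We first obtain countermodels made of finite sets of formulas, and then reproduce them in arithmetic.

\paragraph{\textbf{Types and traces}.}
Let $\Sigma$ be a finite set of formulas that contains $\bot$ and is closed under subformulas. For $X\subseteq\Sigma$ and a sort $a$, let $E=E^a_X$ be the least assignment of sets of formulas to terms such that:
\begin{itemize}
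\item $\psi\in E(t)$ if $[t]_a\psi\in X$;
\item $\psi\in E(t\cdot s)$ if $(\phi\to\psi)\in E(t)$ and $\phi\in E(s)$;
\item for epistemic $a$: $E(t)\cup E(s)\subseteq E(t+s)$, and $[t]_a\phi\in E(!t)$ if $\phi\in E(t)$;
\item for normative $a$: $([t]_a\phi\to\phi)\in E(\ddagger t)$ for every $\phi$.
\end{itemize}

\begin{definition}\label{def:type}
A set $X\subseteq\Sigma$ is a \emph{type} if:
\begin{description}
\item[(T1)] $\bot\notin X$, and an implication $\phi\to\psi$ of $\Sigma$ is in $X$ iff $\phi\notin X$ or $\psi\in X$;
\item[(T2)] $[t]_a\psi\in X$ whenever $[t]_a\psi\in\Sigma$ and $\psi\in E^a_X(t)$;
\item[(T3)] for epistemic $a$, $[t]_a\psi\in X$ implies $\psi\in X$;
\item[(T4)] for normative $a$, no $E^a_X(t)$ contains a formula and its negation.
\end{description}
A type is \emph{factive} if (T3) also holds for normative sorts.
\end{definition}

\begin{lemma}\label{lem:ev}
For epistemic $a$, each $E^a_X(t)$ is finite. For normative $a$, all members of $E^a_X(t)$ lie in $\Sigma$, apart from the formulas $[s]_a\phi\to\phi$ when $t=\ddagger s$. Whether $X$ is a type is decidable in polynomial time.
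\end{lemma}
\begin{proof}
Let $a$ be epistemic. By induction on $t$, every implication in $E(t)$ lies in $\Sigma$, and $|E(t)|\le|\Sigma|\cdot|t|$. So $E(t)$ can be computed in polynomial time.

Let $a$ be normative, and put $\Sigma'=\Sigma\cup\{[s]_a\phi\to\phi\mid[s]_a\phi\in\Sigma\}$. In the induction on terms, only application needs attention. Suppose that $(\phi\to\psi)\in E(t)$ and $\phi\in E(s)$. If $\phi\to\psi$ is not in $\Sigma$, then $\phi$ is $[u]_a\psi$. This is not an implication, so it lies in $\Sigma$. In either case $\phi,\psi\in\Sigma$ and $(\phi\to\psi)\in\Sigma'$. Hence $E(t)\cap\Sigma'$ can be computed by recursion on $t$, which decides (T2).

The same argument places both members of any conflict in $\Sigma'$. To decide (T4), compute the pairs of members of $\Sigma'$ that lie in a common $E(t)$. Start with the pairs from $E(s)$ and those from $E(\ddagger s)$, for each term $s$ occurring in $\Sigma$. Then close under the rule that $(\phi\to\psi,\phi'\to\psi')$ and $(\phi,\phi')$ yield $(\psi,\psi')$. This finds all pairs, since any other term acquires members of $\Sigma'$ only by application.\qed
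\end{proof}

\begin{definition}
A \emph{trace} is an infinite sequence $X_0,X_1,\dots$ of types such that, for formulas of $\Sigma$:
\begin{enumerate}
\item $\nx\phi\in X_n$ iff $\phi\in X_{n+1}$;
\item $\pv\phi\in X_n$ iff $n=0$ or $\phi\in X_{n-1}$;
\item $\phi\Un\psi\in X_n$ iff $\psi\in X_n$, or $\phi\in X_n$ and $\phi\Un\psi\in X_{n+1}$;
\item $\phi\Si\psi\in X_n$ iff $\psi\in X_n$, or $n>0$, $\phi\in X_n$ and $\phi\Si\psi\in X_{n-1}$;
\item (\emph{fairness}) for each $\phi\Un\psi$, infinitely many $n$ have $\psi\in X_n$ or $\phi\Un\psi\notin X_n$.
\end{enumerate}
It is \emph{factive} if all its types are, and it \emph{refutes} $\phi\in\Sigma$ if $\phi\notin X_n$ for some $n$.
\end{definition}

Conditions 1--4 consist of a requirement on $X_0$ and one on each pair $(X_n,X_{n+1})$. Call a type that meets the first \emph{initial}, and a pair of types that meets the second a \emph{step}.

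In a trace, membership obeys the temporal clauses of Definition~\ref{def:int}. For $\Un$ and $\Si$ this follows by induction along the relevant interval, and fairness supplies the witness for $\Un$. The argument is available in $\IS$ for sequences that are primitive recursive in parameters.

A refuting trace can be made ultimately periodic. Choose $i<j$ beyond the refutation such that $X_i=X_j$ and every fairness condition is met in $[i,j)$, and repeat this segment forever.

\begin{lemma}\label{lem:trace}
Let $\phi\in\Sigma$. If $\JTO\nvdash\phi$, some trace refutes $\phi$. If $\JTOf\nvdash\phi$, some factive trace refutes $\phi$.
\end{lemma}
\begin{proof}
Put $\widehat X=\bigwedge_{\psi\in X}\psi\wedge\bigwedge_{\psi\in\Sigma\setminus X}\neg\psi$. By induction on the generation of $E^a_X$, we have $\JTO\vdash\widehat X\to[t]_a\psi$ for all $\psi\in E^a_X(t)$. Hence $\JTO$ refutes $\widehat X$ unless $X$ is a type. So $\JTO\vdash\boxdot\delta$, where $\delta$ is the disjunction of the $\widehat X$ over all types.

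If $\JTO\nvdash\phi$, then $\boxdot\delta\to\phi$ is not an instance of (LTL). It therefore fails in some valuation over $\N$ that treats assertions as atoms. The sets of members of $\Sigma$ true at the successive moments form the required trace. For $\JTOf$, use factive types.\qed
\end{proof}

\paragraph{\textbf{Embedding traces in arithmetic}.}
Let $\m{Bad}(x)$ be a quantifier-free formula saying that some $y\le x$ is a $\PA$-derivation of $\bot$.

\begin{definition}
A \emph{definable trace} is a family of point formulas $T_\psi$, for $\psi\in\Sigma$, such that $T_\psi$ is quantifier-free whenever $\psi$ is an assertion, and $\IS$ proves:
\begin{description}
\item[(D1)] the set $X(r,n)=\{\psi\mid T_\psi(r,n)\}$ is one of the finitely many types;
\item[(D2)] the $T_\psi$ satisfy the four temporal clauses of Definition~\ref{def:int}, read as equivalences;
\item[(D3)] $T_{[t]_a\psi}\to T_\psi\vee\m{Bad}(r+n)$, for normative $a$.
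\end{description}
\end{definition}

The main difficulty in realizing such a trace is self-reference. For instance, if $[t]_a\Box[t]_ap$ is to hold, the selector of $t$ must produce derivations about its own success at all later times. We let the selectors search below the run number for the derivations they need. These derivations are shown to exist only after all selectors have been fixed.

\begin{lemma}[Embedding Lemma]\label{lem:emb}
For every definable trace there are an interpretation $*$ and a number $k$ such that $\IS\vdash \bar k\le r\to(\psi^*\leftrightarrow T_\psi)$ for all $\psi\in\Sigma$.
\end{lemma}
\begin{proof}
\emph{Reading formulas back.} Put $p^*:=(\gn p=\gn p)\wedge T_p$, with $T_p:=\bot$ for $p\notin\Sigma$. Define a primitive recursive map $\rho$ from arithmetical formulas to formulas of $\JTO$ as follows:
\begin{itemize}
\item it commutes with $\bot$ and $\to$, and it undoes the four temporal clauses;
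\item it sends $(\gn p=\gn p)\wedge A$ to $p$;
\item it sends $h\js A$ to $[t]_a\rho(A)$ whenever $h$ carries the tag $(a,t)$;
\item it sends every other formula to $\bot$.
\end{itemize}
These syntactic forms are disjoint. The map inspects only the tag of a selector, so $\rho(\phi^*)=\phi$ for every assignment of the form \eqref{eq:gen}.

\emph{The selectors.} Let $\beta=[t]_a\psi$ be in $\Sigma$. Let $G_\beta$ be $T_\beta$ if $a$ is epistemic, and $T_\beta\wedge\neg\m{Bad}(r+n)$ if $a$ is normative. By (T3) and (D1), or by (D3),
\begin{equation}\label{eq:G}
\IS\vdash G_\beta\to T_\psi .
\end{equation}
Define a selector $e_\beta$. On the goal $A$, it returns $0$ unless $A\le r$, $\rho(A)=\psi$ and $T_\beta(r,n)$. If these three conditions hold, there are two cases.
\begin{itemize}
\item If $G_\beta(r,n)$ fails, then $a$ is normative and there is a $\PA$-derivation of $\bot$ at most $r+n$. Extend the least one to a derivation of the instance of $A$.
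\item If $G_\beta(r,n)$ holds, search for $l,d\le r$ such that $d$ is an $\IS$-derivation of
\[
\forall r\forall n\,(\bar l\le r\wedge G_\beta\to A).
\]
If they are found, instantiate $d$ at the present point and discharge the antecedent by (A1). Otherwise return $0$.
\end{itemize}
This selector is bounded by $r$. Let $e^a_t$ be the sum of the $e_\beta$ over all $\beta\in\Sigma$ of the form $[t]_a\psi$, or $0$ if there are none. Define $t^a$ by \eqref{eq:gen}. Then (I1)--(I4) hold.

\emph{No unwanted conclusions.} For each sort $a$, term $t$ and type $X$, we claim that $\IS$ proves
\begin{equation}\label{eq:inv}
X(r,n)=X\ \to\ \forall A\in C_{t^a}\ \ \rho(A)\in E^a_X(t).
\end{equation}
By Lemma~\ref{lem:ev}, $E^a_X(t)$ is a finite set, possibly together with one scheme, so it has an evident primitive recursive definition. For fixed terms, $\IS$ verifies the closure conditions on $E^a_X$, since the proof of that lemma confines the premises of an application to a finite set.

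We prove \eqref{eq:inv} by external induction on $t$. A conclusion of $e^a_t$ is sent by $\rho$ to some $\psi$ with $[t]_a\psi\in X$. The conclusions of $o^a_t$ are described exactly by Lemma~\ref{lem:ops}. Since $\rho(A\to B)=\rho(A)\to\rho(B)$ and $\rho(u^a\js A)=[u]_a\rho(A)$, the map $\rho$ turns each operation into the corresponding closure condition. This proves the claim.

As $\rho(\neg A)=\neg\rho(A)$, condition (I5) follows from \eqref{eq:inv}, (D1) and (T4). So $*$ is an interpretation.

\emph{Agreement with the trace.} By induction on $\psi\in\Sigma$ we find a number $k_\psi$ with $\IS\vdash\bar k_\psi\le r\to(\psi^*\leftrightarrow T_\psi)$. Atoms are immediate. The Boolean and temporal cases follow from (D1) and (D2), because the condition on $r$ does not involve $n$.

Let $\beta=[t]_a\psi$. By \eqref{eq:inv}, $\beta^*$ implies that $\psi=\rho(\psi^*)$ is in $E^a_{X(r,n)}(t)$. By (T2) it therefore implies $T_\beta$. Conversely, \eqref{eq:G} and the induction hypothesis give an $\IS$-derivation $d$ of $\forall r\forall n(\bar k_\psi\le r\wedge G_\beta\to\psi^*)$. Let $k_\beta$ be the maximum of $k_\psi$, $d$ and the code of $\psi^*$. Then $\IS$ proves that, if $\bar k_\beta\le r$ and $T_\beta$, the selector $e_\beta$ succeeds on $\psi^*$ in both of its cases. Hence $\beta^*$ holds.

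Finally, let $k$ be the largest $k_\psi$.\qed
\end{proof}

In two parts of the next proof, the trace changes course when a derivation of $\bot$ appears. This device goes back to the constructions of \cite{Sol76,GS79}.

\begin{theorem}[Arithmetical completeness]\label{thm:main}
For every formula $\phi$:
\begin{enumerate}
\item $\phi$ is always true iff $\JTOf\vdash\phi$;
\item $\phi$ is uniformly provable iff $\JTO\vdash\phi$;
\item $\phi$ is provable on each run iff $\JTOr\vdash\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness is Theorem~\ref{thm:sound}. Let $\Sigma$ be the set of subformulas of $\Diamond\neg\phi$.

\emph{Part 1.} If $\JTOf\nvdash\phi$, an ultimately periodic factive trace $\sigma$ refutes $\phi$ at some moment $m$. The formulas ``$\psi\in\sigma(n)$'' form a definable trace. By Lemma~\ref{lem:emb}, $\phi^*(\bar k,\bar m)$ is false for some $*$ and $k$.

\emph{Part 2.} If $\JTO\nvdash\phi$, an ultimately periodic trace $\tau$ refutes $\phi$ at some moment $m$. By Lemma~\ref{lem:nat} and soundness, $\JTOf\nvdash\bot$. So there is also an ultimately periodic factive trace $\sigma$. Let $X(r,n)$ be $\tau(n)$ if $\m{Bad}(r)$, and $\sigma(n)$ otherwise. This is a definable trace, and Lemma~\ref{lem:emb} gives
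\[
\IS\vdash\bar k\le r\wedge\m{Bad}(r)\to\neg\phi^*(r,\bar m).
\]
Thus $\forall r\forall n\,\phi^*$ implies $\m{Con}(\PA)$, and $\PA$ does not prove it.

\emph{Part 3.} Call a type \emph{live} if it occurs in some trace. Call an infinite sequence \emph{good} if it consists of live factive types, starts with an initial type containing $\Diamond\neg\phi$, and proceeds by steps. It need not be fair. Consider the following condition.
\begin{quote}
$(\star)$\quad There are a factive trace $\sigma$ and a good sequence $Y$ such that $\sigma(n)$ and $Y(n)$ contain the same assertions, for every $n$.
\end{quote}

We first show that $\JTOr\nvdash\phi$ implies $(\star)$. Take a fresh atom $q_\psi$ for each $\psi\in\Sigma$ that is not an assertion. At any moment, these atoms and the assertions of $\Sigma$ describe a subset of $\Sigma$. Let $\alpha(\vec q)$ say that one of the following holds:
\begin{itemize}
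\item the present set is not a live factive type;
\item the time is $0$, and the present set is not an initial type containing $\Diamond\neg\phi$;
\item the time is not $0$, and the previous and present sets do not form a step.
\end{itemize}
This formula has the shape required in (transfer). Let $\alpha'$ result from substituting $\psi$ for each $q_\psi$. Let $F$ be the conjunction of $[t]_a\psi\to\psi$ over all assertions $[t]_a\psi\in\Sigma$.

Take $\delta$ from the proof of Lemma~\ref{lem:trace}. In a valuation satisfying $\boxdot\delta$, the sets of true members of $\Sigma$ form a trace. If $\Diamond\neg\phi$ holds at $0$, then $\alpha'$ can hold only where the type is not factive. Hence, by (LTL),
\[
\JTO\vdash\m{init}\wedge\Diamond\neg\phi\to\neg\Diamond(F\wedge\alpha').
\]
If $\JTOf$ proved $\m{init}\to\Diamond\alpha(\vec q)$, then (transfer) would give $\m{init}\to\Box\phi$ in $\JTOr$, and hence $\phi$. So it does not. By Lemma~\ref{lem:trace}, applied to a set containing $\Sigma$ and this implication, there is a factive trace in which $\alpha(\vec q)$ never holds. Its restriction to $\Sigma$ is a factive trace $\sigma$, because $E^a_X$ is monotone in $X$. The sets described by $\vec q$ and the assertions form a good sequence $Y$. This is $(\star)$.

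Now assume $(\star)$. Choose $i<j$ such that $\sigma(i)=\sigma(j)$, $Y(i)=Y(j)$, and $\sigma$ meets every fairness condition in $[i,j)$. By repeating this segment, we may assume that both sequences have period $\ell=j-i$ from $i$ on. Since $Y(i)$ is live, it starts an ultimately periodic fair sequence $Z$ that proceeds by steps. For each $y$, let $\tau_y$ be
\[
Y(0),\dots,Y(i+y\ell-1),\ Z(0),Z(1),\dots .
\]
The theory $\IS$ proves that each $\tau_y$ is a trace. It begins with $Y(0)$, so it refutes $\phi$.

Let $X(r,n)$ be $\tau_y(n)$ if $y$ is the least $\PA$-derivation of $\bot$, and $\sigma(n)$ if there is no such derivation. Conditions (D1) and (D2) follow by distinguishing these two cases. Call $n$ \emph{late} if $y$ exists and $i+y\ell\le n$. This property is primitive recursive and implies $\m{Bad}(n)$. At late moments, $X(r,n)$ can be computed primitive recursively from $n$. At the other moments it is $\sigma(n)$ or $Y(n)$, and these types are factive and contain the same assertions. So (D3) holds, and membership of assertions has a quantifier-free definition.

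By Lemma~\ref{lem:emb}, $\IS\vdash\neg\m{Con}(\PA)\to\exists n\,\neg\phi^*(\bar k,n)$ for some $*$ and $k$. Hence $\PA\nvdash\forall n\,\phi^*(\bar k,n)$.\qed
\end{proof}

\begin{corollary}\label{cor:pspace}
We have $\JTO\subsetneq\JTOr\subsetneq\JTOf$, and all three logics are PSPACE-complete.
\end{corollary}
\begin{proof}
The inclusions follow from Theorem~\ref{thm:main}. For normative $a$, the formulas $\m{init}\to\neg[x]_a\bot$ and $\neg[x]_a\bot$ show that they are strict: in Lemma~\ref{lem:nat}, let $x$ select $r$ and $n$, respectively.

By soundness and the preceding proof, underivability in $\JTO$, $\JTOf$ and $\JTOr$ is equivalent, respectively, to the existence of a refuting trace, to the existence of a refuting factive trace, and to $(\star)$. Each is a nonemptiness problem for a generalized B\"uchi automaton whose states are types or pairs of types, and so is liveness. By Lemma~\ref{lem:ev} and Savitch's theorem, these problems are in PSPACE. On formulas without assertions all three logics coincide with linear temporal logic, which is PSPACE-hard \cite{SC85}.\qed
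\end{proof}

\section{Temporal provability logic}\label{sec:impl}

We now forget the reasons. In this section, formulas have a single operator $\Ob$ in place of the assertions. An interpretation assigns point formulas to atoms, and $(\Ob\phi)^*$ says that the instance of $\phi^*$ is provable in $\PA$. Definition~\ref{def:val} is unchanged. We write $\Pr[A(\vec x)]$ for the statement that $\PA$ proves $A$ at the numerals of $\vec x$.

\begin{theorem}\label{thm:impl}
In the temporal language with $\Ob$:
\begin{enumerate}
\item the uniformly provable formulas form a $\Sigma^0_1$-hard set;
\item the formulas provable on each run form a $\Pi^0_2$-complete set;
\item the always true formulas form a $\Pi^0_4$-complete set.
\end{enumerate}
The lower bounds need no temporal operators other than $\nx$, $\Box$ and its dual $\Diamond$.
\end{theorem}

In particular, neither of the last two sets can be obtained from a recursively axiomatized justification logic by erasing terms.

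Substituting a numeral for $r$ in the $p^*$ commutes with the translation, up to provable equivalence. So in parts 2 and 3 we may assume that $r$ does not occur. In part 1 it is carried along as a parameter. We suppress it throughout.

\paragraph{\textbf{Counting with provability}.}
Numbers will be represented by iterated inconsistency statements; compare \cite{AB93}. By the diagonal lemma, choose $I$ such that
\[
\PA\vdash I(x)\leftrightarrow\exists y\,(x=y+1\wedge\Pr[I(y)]).
\]
Every $I(\bar k)$ is false, by induction and the soundness of $\PA$. For an atom $g$ and a formula $\gamma$, put
\[
\m{Count}(g,\gamma):=\bigl(\gamma\to\Ob(\nx g\leftrightarrow\Ob g)\bigr)\wedge\bigl(\neg\gamma\to\Ob(\nx g\leftrightarrow g)\bigr).
\]

\begin{lemma}\label{lem:count}
For every $*$, the theory $\PA$ proves the following.
\begin{enumerate}
\item If $\neg\Pr[I(y)]$, then $\Pr[I(x)\to I(y)]$ iff $x\le y$.
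\item Suppose $\Pr[g^*(n)\leftrightarrow I(x)]$. Let $x'=x+1$ if $\gamma^*(n)$, and $x'=x$ otherwise. Then $\m{Count}(g,\gamma)^*(n)$ iff $\Pr[g^*(n+1)\leftrightarrow I(x')]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By $\Sigma_1$-completeness, $I(x)$ implies $\Pr[I(x)]$, that is, $I(x+1)$. So $I$ is provably monotone, and $x\le y$ gives $\Pr[I(x)\to I(y)]$. If $x>y$ and $\Pr[I(x)\to I(y)]$, then $\Pr[\Pr[I(y)]\to I(y)]$, and L\"ob's theorem gives $\Pr[I(y)]$. This proves 1. In 2, the hypothesis and the derivability conditions give $\Pr[(\Ob g)^*(n)\leftrightarrow I(x+1)]$, and the claim follows.\qed
\end{proof}

A register machine has instructions of two forms: ``increment register $j$ and go to $q'$'', and ``if register $j$ is zero go to $q'$, otherwise decrement it and go to $q''$''. It starts at $q_0$ and never halts. It \emph{signals} when it executes a distinguished instruction $\m{sig}$.

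The usual compilation of primitive recursive definitions into such machines \cite{Min67} is verifiable in $\PA$. So, from a primitive recursive predicate $D(\vec v,y)$, we effectively obtain a machine that tests $y=0,1,2,\dots$ in turn, when its first registers hold $\vec v$ and the rest are zero. Provably in $\PA$, it signals once for each $y$ satisfying $D$, at a step at least $y$, and at no other time. We call it the \emph{search machine} for $D$.

For initial register contents $\vec v$, let $\m{st}(\vec v;m)$ be the instruction at step $m$. Let $\m{in}_j(\vec v;m)$ be $v_j$ plus the number of earlier increments of register $j$, and let $\m{out}_j(\vec v;m)$ be the number of earlier decrements. The register holds the difference of these two numbers.

Take the instructions as atoms, and add atoms $g_j,h_j$ for each register. Put $\m{Zero}_j:=\Ob(g_j\to h_j)$. Let $\m{Up}_j$ be the disjunction of the instructions that increment $j$. Let $\m{Down}_j$ be the conjunction of $\neg\m{Zero}_j$ with the disjunction of the instructions that test $j$. The formula $\m{Control}$ is the conjunction of:
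\begin{itemize}
\item $\neg(q\wedge q')$, for distinct instructions $q,q'$;
\item $q\to\nx q'$, for each increment $q$ with successor $q'$;
\item $q\wedge\m{Zero}_j\to\nx q'$ and $q\wedge\neg\m{Zero}_j\to\nx q''$, for each test $q$ of $j$ with successors $q',q''$.
\end{itemize}
Finally,
\[
\m{Run}:=q_0\wedge\Box\m{Control}\wedge\bigwedge_j\Bigl(\Ob\neg h_j\wedge\Box\bigl(\neg\Ob h_j\wedge\m{Count}(g_j,\m{Up}_j)\wedge\m{Count}(h_j,\m{Down}_j)\bigr)\Bigr).
\]
Given $*$, let $\m{Copy}(n,\vec v)$ be the arithmetical statement that, for all $m$, $q$ and $j$,
\begin{equation}\label{eq:copy}
\begin{gathered}
q^*(n+m)\leftrightarrow q=\m{st}(\vec v;m),\\
\Pr[g_j^*(n+m)\leftrightarrow I(\m{in}_j(\vec v;m))],\qquad\Pr[h_j^*(n+m)\leftrightarrow I(\m{out}_j(\vec v;m))].
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sim}
For every $*$, the theory $\PA$ proves, for all $n$ and $\vec v$:
\begin{enumerate}
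\item $\m{Run}^*(n)\wedge\bigwedge_j\Pr[g_j^*(n)\leftrightarrow I(v_j)]\to\m{Copy}(n,\vec v)$;
\item $\m{Copy}(n,\vec v)\wedge\forall x\neg I(x)\to\m{Run}^*(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reason in $\PA$. Suppose that \eqref{eq:copy} holds at $m$, and that each $\neg\Ob h_j$ holds at $n+m$. By Lemma~\ref{lem:count}(1), $\m{Zero}_j$ holds at $n+m$ iff $\m{in}_j\le\m{out}_j$ at step $m$, that is, iff register $j$ is zero. So $\m{Up}_j$ and $\m{Down}_j$ describe this step correctly. By Lemma~\ref{lem:count}(2), \eqref{eq:copy} at $m+1$ is then equivalent to the transition and $\m{Count}$ conjuncts at $n+m$, together with the exclusivity of instructions at $n+m+1$.

Item 1 follows by induction on $m$. Item 2 follows too, since $\forall x\neg I(x)$ gives $\neg\Pr[I(x)]$ for all $x$, and hence the conjuncts $\neg\Ob h_j$.\qed
\end{proof}

Put $\m{Start}:=\m{Run}\wedge\bigwedge_j\Ob\neg g_j$. The \emph{canonical} interpretation sends $q$, $g_j$ and $h_j$ to $q=\m{st}(\vec0;n)$, $I(\m{in}_j(\vec0;n))$ and $I(\m{out}_j(\vec0;n))$. By Lemma~\ref{lem:sim}(2), it makes $\m{Start}$ true at time $0$.

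\paragraph{\textbf{Proof of part 1}.}
If the machine signals on input $\vec0$, then $\m{Start}\to\Diamond\m{sig}$ is uniformly provable by Lemma~\ref{lem:sim}(1). Otherwise the canonical interpretation falsifies it. Whether a machine signals is $\Sigma^0_1$-complete.\qed

\paragraph{\textbf{Proof of part 2}.}
The set is $\Pi^0_2$ by its definition. For hardness we reduce the $\Pi^0_2$-complete problem of whether the recursively enumerable set $W_e$ is infinite \cite{Soa87}. As in Vardanyan's proof \cite{Var86,Boo93}, we use the fact that an interpretation supplies programs with standard indices.

Let $D_e(y)$ say that $y=\langle i,c,w,c'\rangle$, where $c$ is the halting computation of program $i$ on input $0$, where $i\le w$, and where $c'$ is the halting computation of program $e$ on $w$. Computations have unique codes, and these bound their outputs. Use the search machine for $D_e$, and put
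\[
\lambda:=\Ob(\neg p\wedge\nx\Box p),\qquad\phi_e:=\m{Start}\to\Box(\lambda\to\Diamond\m{sig}).
\]

If $W_e$ is finite, only finitely many $y$ satisfy $D_e$. Choose $k$ beyond all signals, and extend the canonical interpretation by $p^*:=n>\bar k$. Then $\lambda^*$ is true at $k$. So $\phi_e^*$ is false at $0$, and it is not provable.

Suppose that $W_e$ is infinite, and fix any $*$. The formula $\lambda^*(x)$ is $\Sigma_1$ and has no other free variable. Let $i$ be the natural program that searches for an $x$ with a witness of $\lambda^*(x)$, and outputs $x$. Choose $w\ge i$ in $W_e$, with computation $c'$.

Reason in $\PA$, assuming $\m{Start}^*(n)$, $x\ge n$ and $\lambda^*(x)$. The conjunct $\neg\Ob h_1$ implies $\m{Con}(\PA)$. If $\lambda^*(x')$ held for some $x'\ne x$, then both $p^*$ and $\neg p^*$ would be provable at $\max(x,x')$. So $x$ is unique, and program $i$ outputs it by some computation $c$. Then $y=\langle i,c,w,c'\rangle$ satisfies $D_e$, and $y\ge x$. The machine therefore signals at some step $m\ge x$. Lemma~\ref{lem:sim}(1) gives $\m{sig}^*(n+m)$, and so $(\Diamond\m{sig})^*(x)$. Hence $\PA\vdash\forall n\,\phi_e^*$.\qed

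\paragraph{\textbf{Proof of part 3, upper bound}.}
The idea, which is related to Solovay's second theorem \cite{Sol76}, is to change what is true without changing what is provable.

Let $\Sigma$ be the set of subformulas of $\phi$. An \emph{$\Ob$-trace} is a sequence of subsets of $\Sigma$ that satisfy (T1) and the five conditions on traces, and in which $\Ob\psi\in X_n$ implies $\psi\in X_n$. For an interpretation $*$, let $w_*(n)=\{\Ob\psi\in\Sigma\mid\PA\vdash\psi^*(\bar n)\}$. An $\Ob$-trace is \emph{over} a word $w$ if the $\Ob$-formulas of each $X_n$ are those of $w(n)$.

We claim that $\phi$ is not always true iff, for some $*$, some $\Ob$-trace over $w_*$ refutes $\phi$. This suffices. The words that carry a refuting $\Ob$-trace form an $\omega$-regular language, effectively in $\phi$. By McNaughton's theorem \cite{McN66} it is accepted by a deterministic Muller automaton, so membership of $w$ is a Boolean combination of $\Sigma^0_2$ properties of $w$. As $w_*$ is uniformly recursive in $\emptyset'$, its membership is a Boolean combination of $\Sigma^0_3$ statements. Quantifying over $*$ gives a $\Sigma^0_4$ condition.

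If $\phi^*$ is false somewhere, the true members of $\Sigma$ form the required $\Ob$-trace, since $\PA$ is sound. Conversely, suppose that some $\Ob$-trace over $w_*$ refutes $\phi$. We first make it arithmetical. By McNaughton's theorem again, it is an arithmetical property of a finite sequence that it extends to an $\Ob$-trace over $w_*$. Start with such a sequence in which $\phi$ fails. Repeatedly pass to the least proper extension with this property whose new part meets every fairness condition. The union is an arithmetical $\Ob$-trace over $w_*$ that refutes $\phi$.

Let $T_\psi(n)$ define membership in it, taking $(\Ob\psi)^*$ for $T_{\Ob\psi}$. Let $\theta$ be the true sentence which says that the $T_\psi$ obey the Boolean and temporal clauses, and that $\forall n((\Ob\psi)^*\to T_\psi\wedge\psi^*)$ for each $\Ob\psi\in\Sigma$. Define a new interpretation by $p^\#:=(\theta\wedge T_p)\vee(\neg\theta\wedge p^*)$. We show by induction on $\psi\in\Sigma$ that
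\[
\PA\vdash\psi^\#\leftrightarrow(\theta\wedge T_\psi)\vee(\neg\theta\wedge\psi^*).
\]
The Boolean and temporal cases follow by cases on the sentence $\theta$. For $\Ob\psi$, the induction hypothesis and the same case distinction give
\[
\PA\vdash\psi^*\wedge\Pr[\psi^*]\to\psi^\#,\qquad\PA\vdash\psi^\#\to(\Pr[\psi^*]\to\psi^*).
\]
The first yields $\Pr[\psi^*]\to\Pr[\psi^\#]$ by the derivability conditions. The second yields the converse by L\"ob's theorem. So $(\Ob\psi)^\#$ is provably equivalent to $(\Ob\psi)^*$, as required. Since $\theta$ is true, $\phi^\#$ is false wherever $T_\phi$ is.\qed

\paragraph{\textbf{Proof of part 3, lower bound}.}
Let $P$ be a $\Sigma^0_4$ set. Cofiniteness of recursively enumerable sets is $\Sigma^0_3$-complete \cite{Soa87}. So, effectively in $e$, there is a uniformly enumerable family $(V_v)_{v\in\N}$ such that $e\in P$ iff some $V_v$ has infinite complement. We construct a formula $\chi_e$ that is true at some moment under some interpretation iff $e\in P$. Then $e\notin P$ iff $\neg\chi_e$ is always true.

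Let $S$ be the sound theory $\PA+\forall x\neg I(x)$. We need a variant of the flexible formulas of Mostowski and Kripke \cite{Mos61,Kri62}. By the diagonal lemma, choose $\xi(v,x)$ as follows. Call $y$ \emph{early for $(v,x)$} if $y$ is an $S$-derivation of $\neg\xi(\bar v,\bar x)$ and $x$ does not enter $V_v$ within $y$ steps. The formula $\xi(v,x)$ says that some $y$ is early for $(v,x)$, while no smaller number is early for any pair.

A derivation determines and bounds its pair. Hence $\xi$ is provably equivalent to a $\Sigma_1$ formula, and $\PA$ proves that it holds of at most one pair. In $\N$ nothing is early, since the least early number would make an instance of $\xi$ both provable and refutable in $S$. Consequently,
\begin{equation}\label{eq:flex}
S+\xi(\bar v,\bar x)\ \text{ is consistent whenever }x\notin V_v .
\end{equation}

Let $D(v,x,y)$ say that $x$ enters $V_v$ within $y$ steps and that nothing below $y$ is early for $(v,x)$. Its search machine signals on input $(v,x)$ iff $x\in V_v$. Moreover, $\PA$ proves that it never signals if $\xi(v,x)$, since an early number lies below every $y$ within which $x$ enters $V_v$. For this machine, and new atoms $p,p_1,p_2$, put
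\begin{align*}
\eta&:=\m{Run}\wedge\Ob(g_1\leftrightarrow p_1)\wedge\Ob(g_2\leftrightarrow p_2)\wedge\textstyle\bigwedge_{j>2}\Ob\neg g_j\wedge\Box\neg\m{sig},\\
\chi_e&:=\Ob\neg p_1\wedge\Ob\neg p_2\wedge\Box\m{Count}(p_1,p)\wedge\Box\m{Count}(p_2,\top)\wedge\Diamond\Box\neg p\wedge\Box\Diamond\neg\Ob\neg\eta .
\end{align*}

Suppose that $\chi_e^*$ is true at $n_0$. Let $v$ be the finite number of moments from $n_0$ on at which $p^*$ is true. By Lemma~\ref{lem:count}(2), for all large $x$, the instances of $p_1^*$ and $p_2^*$ at $n_0+x$ are provably equivalent to $I(\bar v)$ and $I(\bar x)$. If such an $x$ is in $V_v$, then $\PA$ verifies that the machine signals on $(v,x)$. By Lemma~\ref{lem:sim}(1), it then refutes $\eta^*$ at $n_0+x$. The last conjunct of $\chi_e$ therefore gives infinitely many $x\notin V_v$.

Conversely, let $V_v$ have infinite complement. Put $p^*:=n<\bar v$, $p_1^*:=I(\min(n,\bar v))$ and $p_2^*:=I(n)$. These make all but the last conjunct of $\chi_e$ true at $0$. Omitting the registers that start at zero, put
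\begin{align*}
q^*&:=\exists u\le n\,\bigl(\xi(\bar v,u)\wedge q=\m{st}(\bar v,u;n-u)\bigr),\\
g_j^*&:=\exists u\le n\,\bigl(\xi(\bar v,u)\wedge I(\m{in}_j(\bar v,u;n-u))\bigr),\\
h_j^*&:=\exists u\le n\,\bigl(\xi(\bar v,u)\wedge I(\m{out}_j(\bar v,u;n-u))\bigr).
\end{align*}
Let $x\ge v$ with $x\notin V_v$, and reason in $S+\xi(\bar v,\bar x)$. By $\Sigma_1$-completeness, $\xi(\bar v,\bar x)$ is provable. By provable uniqueness, the witness $u$ is $\bar x$ both outside and inside $\Pr$. So $\m{Copy}$ holds from time $\bar x$ for the input $(\bar v,\bar x)$. Lemma~\ref{lem:sim}(2) gives $\m{Run}^*(\bar x)$, and \eqref{eq:copy} at $m=0$ gives the conjuncts of $\eta$ about the $g_j$. The machine never signals, so $\eta^*(\bar x)$ holds.

By \eqref{eq:flex}, $\PA$ does not refute $\eta^*(\bar x)$. This holds for infinitely many $x$, so $\chi_e^*$ is true at $0$.\qed

\section{The Protagoras paradox}\label{sec:prot}

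A simplified version of the case analyzed in \cite{Gha21} illustrates these distinctions. Euathlus owes his teacher a fee iff he wins his first case, and that case is Protagoras's suit for the fee. Let $x$ be Protagoras's plea and let $a$ be normative. If the court grants the claim exactly when the plea establishes it, the contract becomes
\[
K:=\boxdot(\m{owe}\leftrightarrow\neg[x]_a\m{owe}).
\]
Leibniz's solution, adopted in \cite{Gha21}, is that the first suit fails and the fee is then owed. Write $L:=\neg[x]_a\m{owe}\wedge\m{owe}$.

By factivity, $K\to L$ is always true. By \eqref{eq:std}, $K\wedge\m{time}{=}10\to L$ is provable on each run. The latter formula is not uniformly provable, since it is refuted by the trace in which $[x]_a\m{owe}$ always holds and $\m{owe}$ never does.

A second plea $y$ can succeed. The trace in which $\m{owe}$ and $[y]_a\m{owe}$ always hold, and $[x]_a\m{owe}$ never does, is factive. So Lemma~\ref{lem:emb} makes $K\wedge[y]_a\m{owe}$ true on some run, with both pleas addressed to the same theory. If $\Ob$ replaces $[x]_a$, then the truth of the contract implies that $\m{owe}$ is true and unprovable, like a G\"odel sentence. In that case no plea within $\PA$ can succeed.

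\end{document}
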